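\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Convexity modulo weakly compact operators and Fréchet calculus for
lower semicontinuous quasi-convex functions in every Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
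For arbitrary closed data, the extremal principle and the fuzzy sum rule with
Fréchet normals and subgradients are valid only in Asplund spaces. We prove
that they hold in every Banach space, with estimates in norm, for closed sets
and epigraphs that are convex modulo a weakly compact operator. The epigraph
of a quasi-convex function is convex modulo an operator of rank one. Proper
lower semicontinuous quasi-convex functions on any Banach space therefore obey
the fuzzy sum rule and a Brøndsted--Rockafellar theorem. They also obey weak*
fuzzy rules for arbitrary suprema and for infinite programs, without
qualification conditions. Finally, a Banach space $Y$ is Asplund exactly when,
for every Banach space $X$, each proper lower semicontinuous function on
$Y\times X$ that is uniformly Lipschitz in the first variable and convex in the
second is Fréchet subdifferentiable on a dense subset of its domain.
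\end{abstract}

\section{Introduction}

Optimality conditions for an infinite program
\[
\inf\{f_{0}(x):f_{t}(x)\leq0,\ t\in T\},
\]
posed in a Banach space $X$, are obtained by passing from a subgradient of a
sum or of a supremum to subgradients of the individual data. For the Fréchet
subdifferential $\partial$, this passage rests on the fuzzy sum rule: if $f_1$
is lower semicontinuous (lsc), $f_2$ is Lipschitz, and $f_1+f_2$ has a finite
local minimum at $x$, then for every $\eps>0$ there are points $x_1,x_2$ within
$\eps$ of $x$ such that
\begin{equation}
0\in\partial f_{1}(x_{1})+\partial f_{2}(x_{2})+\eps B_{X^{\ast}}.\label{fz}
\end{equation}
Its geometric counterpart is the extremal principle.

These rules are classical in two situations. For convex data they hold in every
Banach space, and go back to the theorems of Bishop--Phelps \cite{BP} and
Brøndsted--Rockafellar \cite{BR} (see also \cite{MoNa}). For arbitrary data
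they hold if and only if $X$ is an Asplund space, by results of Fabian
\cite{Fa} and Mordukhovich and Shao \cite{MoSh}. This excludes $\ell^1$,
$\ell^\infty$, $L^1(0,1)$ and $C[0,1]$, where one usually turns to the larger
subdifferentials of Clarke or Ioffe (see, e.g., \cite{Io}).

The same division appears in the recent work of Caro, Correa and Hantoute
\cite{CCH} on normal cones to sublevel sets of supremum functions. Their convex
formulas hold in locally convex spaces. Their quasi-convex estimate by Fréchet
subgradients \cite[Theorem 13]{CCH} requires an Asplund space, since it relies
on the calculus of \cite{PP} for general lsc functions (see also \cite{MoNg}).
Other work on quasi-convex functions outside Asplund spaces uses the
Clarke--Rockafellar subdifferential \cite{DHM} or, in separable spaces,
Gâteaux and Hadamard derivatives \cite{Ra}. One is thus led to ask whether
quasi-convexity can replace the Asplund property in (\ref{fz}) itself, and,
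more generally, how much convexity is needed for this purpose.

In this paper, we show that a geometric assumption is needed only on a space
that measures the failure of convexity. Given a bounded linear operator
$\pi:Z\rightarrow Y$, we say that a set $E\subset Z$ is \emph{convex modulo
$\pi$} if
\begin{equation}
d(w,E)\leq\diam\pi(S)\quad\text{for every finite set }S\subset E\text{ and
every }w\in\co S.\label{mod}
\end{equation}
Our main result, Theorem \ref{main}, is a fuzzy Fermat rule with Fréchet
normals for all closed sets that are convex modulo a weakly compact operator,
in an arbitrary Banach space $Z$. The choice $\pi=0$ gives the convex theory,
and $\pi=\mathrm{id}$ gives the nonconvex theory in reflexive spaces.
Epigraphs of quasi-convex functions correspond to $\pi(x,s)=s$. From this
theorem we derive the extremal principle, the sum rule (\ref{fz}), a
Brøndsted--Rockafellar theorem, and weak* fuzzy rules for suprema and for
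infinite programs. All of them apply to proper lsc quasi-convex functions, or
their epigraphs, on any Banach space. For functions on $Y\times X$ that are
uniformly Lipschitz in $y$ and convex in $x$, Theorem \ref{asp} shows that the
Asplund property of $Y$ is exactly what dense subdifferentiability requires.

The proof starts from a convex set of functionals that acts as a set-valued
normal, and shrinks it to a single functional in infinitely many small steps.
Each step moves the base point and adds a term of the form $\pi^{\ast}b$. The
main task is to make these terms cancel. Several ingredients have antecedents.
The auxiliary variable in Lemma \ref{step} is in the spirit of the mean value
inequalities of Clarke and Ledyaev \cite{CL}. Reaching a Fréchet estimate as a
limit, while keeping control at intermediate scales, is a feature of Preiss'
theorem \cite{Pr}. Forcing a sequence to converge by prescribing half-spaces is
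the idea behind the games of Malý and Zelený \cite{MZ} and of Deville and
Matheron \cite{DM}. The calculus rules are then deduced by the usual decoupling
and finite-dimensional reduction arguments \cite{BZ,Io,PP}.

Section \ref{sec2} fixes the notation and gives examples of sets satisfying
(\ref{mod}). Section \ref{sec3} contains the main theorem, the extremal
principle and the characterization of Asplund spaces. Section \ref{sec4}
develops the calculus rules and the optimality conditions, and Section
\ref{sec5} concludes.

\section{Notation and preliminaries\label{sec2}}

All spaces are real Banach spaces, and $\theta$ denotes the zero vector. We
write $B_{X}(x,r)$ for a closed ball and $B_{X^{\ast}}$ for the dual unit ball.
Finite products carry the maximum norm. We set
$\R_{\infty}:=\R\cup\{+\infty\}$ and $a^{+}:=\max\{a,0\}$. The support function
of $K\subset X^{\ast}$ is $\sigma_{K}$, the indicator function of $E\subset X$
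is $\I_{E}$, and $\cl^{w^{\ast}}$ is the weak* closure.

A function $f:X\rightarrow\R_{\infty}$ is proper if $\dom f\neq\emptyset$, and
quasi-convex if all its sublevel sets $[f\leq c]$ are convex. Its Fréchet
subdifferential at $x\in\dom f$ is
\[
\partial f(x):=\Big\{x^{\ast}\in X^{\ast}:\liminf_{y\rightarrow x}
\frac{f(y)-f(x)-\langle x^{\ast},y-x\rangle}{\Vert y-x\Vert}\geq0\Big\},
\]
and $\N_{E}(x):=\partial\I_{E}(x)$ is the Fréchet normal cone to $E$ at
$x\in E$. For convex data these are the objects of convex analysis. The
components of a normal to a product are normal to the factors. Moreover,
\begin{equation}
(x^{\ast},-a)\in\N_{\epi f}(x,s),\ a>0\quad\Longrightarrow\quad s=f(x)\text{ and }
x^{\ast}/a\in\partial f(x).\label{epi}
\end{equation}
Indeed, vertical displacements give $s=f(x)$. If
$f(y)<s_{y}:=s+\langle x^{\ast}/a,y-x\rangle-c\Vert y-x\Vert$ for some $c>0$
and points $y\rightarrow x$, then the points $(y,s_{y})\in\epi f$ contradict
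normality.

We use the following classical facts; see \cite{Ph} for (T1) and (T3),
\cite{Si} for (T2), and \cite{DGZ,Ph} for (T4) and (T5).

\begin{itemize}
\item[(T1)] (Ekeland's principle with constant $\eta>0$.) If $F$ is lsc and
bounded below on a complete metric space and $F(z_{0})<+\infty$, there is a
point $z$ that minimizes $F+\eta d(\cdot,z)$ and satisfies
$F(z)+\eta d(z,z_{0})\leq F(z_{0})$.

\item[(T2)] (Minimax.) Let $K\subset X^{\ast}$ be nonempty, convex and weak*
compact. If $\sigma_{K}\geq c$ on a convex set $A\subset X$, then some
$\ell\in K$ satisfies $\ell\geq c$ on $A$.

\item[(T3)] (Brøndsted--Rockafellar.) Let $g$ be convex and continuous, and let
\[
\partial_{\eta}g(x):=\{x^{\ast}:\langle x^{\ast},y-x\rangle\leq
g(y)-g(x)+\eta\text{ for all }y\}.
\]
Each element of $\partial_{\eps^{2}}g(x)$ belongs to
$\partial g(u)+\eps B_{X^{\ast}}$ for some $u\in B_{X}(x,\eps)$.

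\item[(T4)] Reflexive spaces and spaces with separable dual admit an equivalent
Fréchet smooth norm. The square $q$ of such a norm is of class $C^{1}$, and
$\Vert q'(y)\Vert=2\Vert y\Vert$.

\item[(T5)] A space $Y$ is Asplund if its separable subspaces have separable
duals. In that case every nonempty bounded subset of $Y^{\ast}$ has nonempty
relatively weak* open subsets of arbitrarily small diameter. Otherwise, $Y$ has
an equivalent norm that is nowhere Fréchet differentiable.
\end{itemize}

We denote by $\mathcal{C}(Z)$ the family of closed subsets of $Z$ that are
convex, in the sense of (\ref{mod}), modulo some weakly compact operator. Such
an operator factors through a reflexive space \cite{DFJP}, and $\pi$ may always
be replaced by a large multiple. Hence a closed set belongs to $\mathcal{C}(Z)$
if and only if it is convex modulo an operator $\pi:Z\rightarrow Y$ with $Y$
reflexive, and we are free to renorm $Y$. For the same reason,
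$\mathcal{C}(Z)$ is invariant under linear isomorphisms of $Z$; it is clearly
invariant under translations. We put
\[
\mathcal{F}(X):=\{f:X\rightarrow\R_{\infty}\text{ proper}:\ \epi f\in
\mathcal{C}(X\times\R)\}.
\]
The functions in $\mathcal{F}(X)$ are lsc, and $sf\in\mathcal{F}(X)$ whenever
$f\in\mathcal{F}(X)$ and $s>0$.

\begin{lem}
\label{ex}
$(i)$ The family $\mathcal{C}(Z)$ contains all closed convex sets, and all
closed sets if $Z$ is reflexive. If $E_{i}\in\mathcal{C}(Z_{i})$ for
$i=1,\dots,m$, then $\prod_{i}E_{i}\in\mathcal{C}(\prod_{i}Z_{i})$.

$(ii)$ Every proper lsc quasi-convex function $f:X\rightarrow\R_{\infty}$
belongs to $\mathcal{F}(X)$.

$(iii)$ Let $A:X\rightarrow Y$ be a bounded linear operator, and let
$G:Y\times X\rightarrow\R_{\infty}$ satisfy, for some $k\geq1$,
\begin{equation}
G(y,\cdot)\text{ is convex and }G(y,x)\leq G(y',x)+k\Vert y-y'\Vert
\quad(y,y'\in Y,\ x\in X).\label{pc}
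\end{equation}
Then the epigraph of $f(x):=G(Ax,x)$ is convex modulo $\pi(x,s):=kAx$. In
particular, $f\in\mathcal{F}(X)$ if $f$ is proper and lsc and $A$ is weakly
compact.
\end{lem}

\begin{dem}
For $(i)$, use the zero operator, the identity, and the product of the
operators associated with the $E_{i}$, respectively. For $(ii)$ and $(iii)$,
let $(x,s)=\sum_{i}t_{i}(x_{i},s_{i})$ be a convex combination, with
$t_{i}>0$, of points of a finite set $S\subset\epi f$. It suffices to show that
$f(x)\leq s+\diam\pi(S)$. In $(ii)$ we take $\pi(x,s):=s$ and use
$f(x)\leq\max_{i}s_{i}$. In $(iii)$ we have
\[
f(x)\leq\sum_{i}t_{i}G(Ax,x_{i})\leq s+k\sum_{i}t_{i}\Vert Ax-Ax_{i}\Vert\leq
s+\diam\pi(S),
\]
as required.
\end{dem}

For instance, $(iii)$ covers the proper lsc integral functionals on
$W^{1,1}(0,1)$ whose integrand is convex in the velocity and uniformly
Lipschitz in the state. Here $A$ is the embedding into $L^{2}(0,1)$.

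\section{Fréchet normals to sets convex modulo an operator\label{sec3}}

In the next three lemmas, $Z$ is any Banach space, $Y$ is a Banach space with a
Fréchet smooth norm, $\pi:Z\rightarrow Y$ is a bounded linear operator, and
$E\subset Z$ is closed and convex modulo $\pi$.

A \emph{state} is a triple $(z,K,r)$, where $z\in E$, $r>0$, and
$K\subset Z^{\ast}$ is nonempty, convex and weak* compact, such that
\[
\sigma_{K}(w-z)\geq0\quad\text{for all }w\in E\cap B_{Z}(z,r).
\]
If $K$ were a singleton, $-K$ would consist of a normal to $E$ at $z$. The
first lemma contracts $K$ by a factor $1-\tau$, at the price of a translation
by $\pi^{\ast}b$. Inequality (\ref{s2}) lets us control $b$ in a direction $v$
of our choice, and the constant $C$ does not depend on $v$.

\begin{lem}
\label{step}
For every $L\geq1$ there is $C\geq4$, depending only on $L$ and
$\Vert\pi\Vert$, with the following property. Let $(z,K,r)$ be a state with
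$K\subset LB_{Z^{\ast}}$, and let $v\in Y$, $0<\eta\leq\alpha\leq1/C$ and
$\rho>0$. Then there exist $\ell\in K$, $\tau\in[0,C\alpha]$, $b\in Y^{\ast}$
with $\Vert b\Vert\leq C\alpha$, and a state $(z',K',r')$ with
$\max\{\Vert z'-z\Vert,r'\}\leq\rho$, such that
\begin{gather}
K'=(1-\tau)K+\tau\ell+\pi^{\ast}b+\eta B_{Z^{\ast}},\label{s1}\\
\langle b,v\rangle\leq\tau-\alpha,\label{s2}\\
\sigma_{K}(w-z')\geq-C\alpha\Vert w-z'\Vert\quad\text{for all }w\in E\cap
B_{Z}(z,r).\label{s3}
\end{gather}
\end{lem}

\begin{dem}
We may assume that $z=\theta$. Put $\kappa:=1/(8L)$ and
\[
C:=1+\kappa^{-2}\big(2\kappa\Vert\pi\Vert+\Vert\pi\Vert^{2}+4\kappa
L+4L^{2}\big),
\]
so that $C\geq16L$. Choose $\delta>0$ with $3\kappa\delta\leq r/2$ and
$2\alpha\delta/\eta\leq\min\{\rho,r/2\}$.

We first select $\ell$. Consider the possibly empty set
\[
S:=\{w\in E:\Vert w\Vert\leq r/2,\ \Vert\pi w-\delta v\Vert\leq\kappa\delta\}.
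\]
If $u\in\co S$, then $d(u,E)\leq2\kappa\delta$ by (\ref{mod}), so there is
$e\in E$ with $\Vert e-u\Vert\leq3\kappa\delta$. As $\Vert e\Vert\leq r$, we get
$\sigma_{K}(u)\geq\sigma_{K}(e)-3L\kappa\delta\geq-3\delta/8$. By (T2), there is
$\ell\in K$ such that
\begin{equation}
\langle\ell,w\rangle\geq-3\delta/8\quad\text{for all }w\in S.\label{ell}
\end{equation}
The function $D:=\sigma_{K}-\ell$ is nonnegative and $2L$-Lipschitz.

Next we select $z'$. Let $q:=\Vert\cdot\Vert^{2}$ on $Y$ and
$M:=1/(\kappa^{2}\delta)$, and define
\begin{align*}
P(w,t)&:=-t+Mq(\pi w-tv)+M\big((t-D(w))^{+}\big)^{2},\\
F(w)&:=\sigma_{K}(w)+\alpha\min_{0\leq t\leq\delta}P(w,t).
\end{align*}
The function $F$ is continuous, $F\geq-\alpha\delta$ on
$E\cap B_{Z}(\theta,r)$, and $F(\theta)\leq\alpha P(\theta,0)=0$. Ekeland's
principle on this set, with constant $\eta/2$, gives a point $z'$ with
$F(z')\leq0$ and $\Vert z'\Vert\leq2\alpha\delta/\eta\leq\min\{\rho,r/2\}$. Let
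$t'$ minimize $P(z',\cdot)$ on $[0,\delta]$. For all
$w\in E\cap B_{Z}(\theta,r)$, the minimality of $z'$ yields
\begin{equation}
0\leq\sigma_{K}(w)-\sigma_{K}(z')+\alpha\big(P(w,t')-P(z',t')\big)
+\tfrac{\eta}{2}\Vert w-z'\Vert.\label{ek}
\end{equation}
Write $y':=\pi z'-t'v$. Since $F(z')\leq0\leq\sigma_{K}(z')$, we have
\begin{equation}
\sigma_{K}(z')\leq\alpha\delta,\qquad\Vert y'\Vert\leq\kappa\delta,\qquad
(t'-D(z'))^{+}\leq\kappa\delta.\label{small}
\end{equation}

We claim that $t'<\delta$. If $t'=\delta$, then (\ref{small}) shows that
$z'\in S$ and $D(z')\geq7\delta/8$. But (\ref{ell}) and (\ref{small}) then give
$D(z')\leq\alpha\delta+3\delta/8\leq5\delta/8$, a contradiction. Consequently,
the derivative of $P(z',\cdot)$ at $t'$ is nonnegative. With
\[
b:=\alpha Mq'(y'),\qquad\tau:=2\alpha M(t'-D(z'))^{+},
\]
this reads $-\alpha-\langle b,v\rangle+\tau\geq0$, which is (\ref{s2}). By
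(\ref{small}), both $\Vert b\Vert$ and $\tau$ are at most
$2\alpha/\kappa=16L\alpha\leq C\alpha\leq1$.

Define $K'$ by (\ref{s1}). Let $w\in E\cap B_{Z}(\theta,r)$ and $h:=w-z'$. The
differentiability of $q$ and the inequality
$((a+c)^{+})^{2}\leq(a^{+})^{2}+2a^{+}c+c^{2}$ give
\[
\alpha\big(P(w,t')-P(z',t')\big)\leq\langle b,\pi h\rangle-\tau\big(D(w)-D(z')\big)
+o(\Vert h\Vert).
\]
The function $\sigma_{K}-\tau D=(1-\tau)\sigma_{K}+\tau\ell$ is subadditive.
Hence (\ref{ek}) implies
\[
0\leq(1-\tau)\sigma_{K}(h)+\langle\tau\ell+\pi^{\ast}b,h\rangle
+\tfrac{\eta}{2}\Vert h\Vert+o(\Vert h\Vert).
\]
The right-hand side is at most $\sigma_{K'}(h)$ when $\Vert h\Vert$ is small.
So $(z',K',r')$ is a state for a sufficiently small $r'\leq\min\{\rho,r/2\}$.

It remains to prove (\ref{s3}). If $\Vert h\Vert>\delta$, then
\[
\sigma_{K}(h)\geq\sigma_{K}(w)-\sigma_{K}(z')\geq-\alpha\delta\geq-\alpha\Vert
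h\Vert.
\]
If $\Vert h\Vert\leq\delta$, we expand the two squares and use (\ref{small}) to
obtain
\[
P(w,t')-P(z',t')\leq M\delta\big(2\kappa\Vert\pi\Vert+\Vert\pi\Vert^{2}+4\kappa
L+4L^{2}\big)\Vert h\Vert=(C-1)\Vert h\Vert.
\]
Since $\sigma_{K}(w)-\sigma_{K}(z')\leq\sigma_{K}(h)$ and $\eta\leq\alpha$,
inequality (\ref{s3}) follows from (\ref{ek}).
\end{dem}

We now iterate this construction. Fix $\eps\in\,]0,1[$ and a state
$(z_{0},K_{0},r_{0})$ with $r_{0}\leq\eps$. A \emph{chain} is a finite or
infinite sequence of states $(z_{n},K_{n},r_{n})$ that starts from this one,
together with data $\ell_{n}\in K_{n}$, $\tau_{n}\in[0,1]$, $b_{n}\in Y^{\ast}$,
$\eta_{n}\in\,]0,2^{-n-1}\eps]$ and $\gamma_{n}>0$ for each step, such that
\begin{gather}
K_{n+1}=(1-\tau_{n})K_{n}+\tau_{n}\ell_{n}+\pi^{\ast}b_{n}+\eta_{n}B_{Z^{\ast}},
\label{c1}\\
\max\{\Vert z_{n+1}-z_{n}\Vert,r_{n+1}\}\leq2^{-n-2}r_{n},\label{c2}\\
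\sigma_{K_{n}}(w-z_{n+1})\geq-\gamma_{n}\Vert w-z_{n+1}\Vert\quad\text{for all }
w\in E\cap B_{Z}(z_{n},r_{n}).\label{c3}
\end{gather}
We call $\lambda_{n}:=\sum_{j<n}b_{j}$ the \emph{drift} at index $n$. By
(\ref{c1}), the convex sets $J_{n}:=K_{n}-\pi^{\ast}\lambda_{n}$ satisfy
$J_{n+1}=(1-\tau_{n})J_{n}+\tau_{n}(\ell_{n}-\pi^{\ast}\lambda_{n})
+\eta_{n}B_{Z^{\ast}}$. Therefore
\begin{equation}
J_{n+1}\subset J_{n}+\eta_{n}B_{Z^{\ast}},\qquad
\diam J_{n+1}\leq(1-\tau_{n})\diam J_{n}+2\eta_{n},\label{J}
\end{equation}
and, in particular,
\begin{equation}
K_{n}\subset K_{0}+\pi^{\ast}\lambda_{n}+\eps B_{Z^{\ast}}.\label{loc}
\end{equation}

\begin{lem}
\label{limit}
Suppose that an infinite chain satisfies $\sum_{n}\tau_{n}=+\infty$,
$\gamma_{n}\rightarrow0$, and $\lambda_{n}\rightarrow\lambda$ in norm. Then there
are $z\in E\cap B_{Z}(z_{0},\eps)$ and
$z^{\ast}\in K_{0}+\pi^{\ast}\lambda+\eps B_{Z^{\ast}}$ such that
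$-z^{\ast}\in\N_{E}(z)$.
\end{lem}

\begin{dem}
For $n>p$, relation (\ref{J}) gives
$J_{n}\subset J_{p}+2^{-p}\eps B_{Z^{\ast}}$ and
\[
\diam J_{n}\leq\diam J_{p}\prod_{j=p}^{n-1}(1-\tau_{j})+2^{1-p}\eps.
\]
Thus $\diam J_{n}\rightarrow0$, and the points
$\ell_{n}-\pi^{\ast}\lambda_{n}\in J_{n}$ form a Cauchy sequence. It follows
that $\ell_{n}$ converges in norm to some $z^{\ast}$, and that
\[
\omega_{n}:=\sup\{\Vert k^{\ast}-z^{\ast}\Vert:k^{\ast}\in K_{n}\}\rightarrow0.
\]
By (\ref{loc}), $z^{\ast}\in K_{0}+\pi^{\ast}\lambda+\eps B_{Z^{\ast}}$. By
(\ref{c2}), $r_{n}$ decreases to $0$ and $z_{n}$ converges to some $z\in E$,
with $\Vert z-z_{n}\Vert\leq2^{-n-1}r_{n}$ for all $n$.

Take $w\in E$ with $0<\Vert w-z\Vert\leq r_{0}/2$, and let $n$ be determined by
$r_{n+1}/2<\Vert w-z\Vert\leq r_{n}/2$. Then $w\in B_{Z}(z_{n},r_{n})$ and
$\Vert z-z_{n+1}\Vert\leq2^{-n-1}\Vert w-z\Vert$. From (\ref{c3}) we get
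$\langle z^{\ast},w-z_{n+1}\rangle\geq-(\gamma_{n}+\omega_{n})\Vert
w-z_{n+1}\Vert$, and hence
\[
\langle z^{\ast},w-z\rangle\geq-\big(2\gamma_{n}+2\omega_{n}+2^{-n-1}\Vert
z^{\ast}\Vert\big)\Vert w-z\Vert.
\]
Since $n\rightarrow\infty$ as $w\rightarrow z$, we conclude that
$-z^{\ast}\in\N_{E}(z)$.
\end{dem}

The next lemma produces a definite amount of contraction while the drift stays
in a prescribed region.

\begin{lem}
\label{stage}
Consider a finite chain ending at index $p$. Let $\gamma>0$, and let
$\Psi:Y^{\ast}\rightarrow[0,+\infty[$ be of class $C^{1}$, with
$\Psi(\theta)=0$ and $\Psi'(\mu)\in Y$ for all $\mu\in Y^{\ast}$. Assume that
there is $L\geq1$ such that, in this chain and all its extensions,
\begin{equation}
n\geq p,\quad\Psi(\lambda_{n}-\lambda_{p})\leq2\quad\Longrightarrow\quad
K_{n}\subset LB_{Z^{\ast}}.\label{bd}
\end{equation}
Then the chain has a finite extension, ending at some index $p'$, such that
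\[
\sum_{p\leq n<p'}\tau_{n}\geq1,\qquad\gamma_{n}\leq\gamma\ \ (p\leq n<p'),\qquad
\Psi(\lambda_{n}-\lambda_{p})\leq2\ \ (p\leq n\leq p').
\]
\end{lem}

\begin{dem}
Let $C$ be given by Lemma \ref{step}. For $\mu\in Y^{\ast}$, let $\alpha(\mu)$
be the largest number $\alpha$ of the form $2^{-j}\min\{1,\gamma\}/C$,
$j=0,1,\dots$, such that
\begin{equation}
\Psi(\mu+b)\leq\Psi(\mu)+\langle b,\Psi'(\mu)\rangle+\alpha/2\quad
\text{whenever }\Vert b\Vert\leq C\alpha.\label{tay}
\end{equation}
Every point has a neighborhood on which $\Psi'$ oscillates by at most $1/(2C)$.
So $\alpha(\cdot)$ is well defined and locally bounded away from $0$.

Write $\mu_{n}:=\lambda_{n}-\lambda_{p}$ and $T_{n}:=\sum_{p\leq j<n}\tau_{j}$.
As long as $T_{n}<1$, we extend the chain by applying Lemma \ref{step} to
$(z_{n},K_{n},r_{n})$ with
\[
v=\Psi'(\mu_{n}),\quad\alpha=\alpha_{n}:=\alpha(\mu_{n}),\quad
\eta=\min\{\alpha_{n},2^{-n-1}\eps\},\quad\rho=2^{-n-2}r_{n},
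\]
and we set $\gamma_{n}:=C\alpha_{n}\leq\gamma$. By (\ref{s2}) and (\ref{tay}),
$\Psi(\mu_{n+1})\leq\Psi(\mu_{n})+\tau_{n}-\alpha_{n}/2$. Inductively, at each
index that is reached,
\[
\Psi(\mu_{n})+\tfrac12\sum_{p\leq j<n}\alpha_{j}\leq T_{n}\leq2.
\]
In view of (\ref{bd}), this justifies each application of Lemma \ref{step}.

Suppose that the process never stops. Then $\sum_{n}\alpha_{n}<+\infty$. Since
$\Vert b_{n}\Vert\leq C\alpha_{n}$, the sequence $\mu_{n}$ converges, and so
$\alpha_{n}=\alpha(\mu_{n})$ is bounded away from $0$. This contradiction
completes the proof.
\end{dem}

We can now prove the main result of the paper.

\begin{theo}
\label{main}
Let $Z$ be a Banach space, $E\in\mathcal{C}(Z)$, and let $g:Z\rightarrow\R$ be
convex and continuous. If $\bar{z}\in E$ is a local minimizer of $g$ on $E$,
then for every $\eps>0$ there exist $z\in E\cap B_{Z}(\bar{z},\eps)$ and
$u\in B_{Z}(\bar{z},\eps)$ such that
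\[
\theta\in\partial g(u)+\N_{E}(z)+\eps B_{Z^{\ast}}.
\]
\end{theo}

\begin{dem}
Let $E$ be convex modulo $\pi:Z\rightarrow Y$, with $Y$ reflexive. By (T4), we
may suppose that the norm of $Y$ is Fréchet smooth. We also choose an
equivalent Fréchet smooth norm $|\cdot|$ on $Y^{\ast}$, scaled so that
$\Vert\pi^{\ast}\mu\Vert\leq|\mu|$ for all $\mu$.

Let $0<\eps<1$ and $K_{0}:=\partial_{\eps^{2}}g(\bar{z})$. Since $g$ is
Lipschitz near $\bar{z}$, this set is nonempty, convex and weak* compact, and
it contains $\partial g(w)\neq\emptyset$ for all $w$ close to $\bar{z}$. For
$w\in E$ close to $\bar{z}$ and $w^{\ast}\in\partial g(w)$, we thus have
\[
\sigma_{K_{0}}(w-\bar{z})\geq\langle w^{\ast},w-\bar{z}\rangle\geq
g(w)-g(\bar{z})\geq0.
\]
So $(\bar{z},K_{0},r_{0})$ is a state for some $r_{0}\leq\eps$.

Starting from this state, we apply Lemma \ref{stage} successively for
$j=1,2,\dots$, with
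\[
\gamma=1/j,\qquad\Psi(\mu)=2\big(2^{j}|\mu|/\eps\big)^{2}.
\]
The derivative of $\Psi$ takes its values in $Y^{\ast\ast}=Y$, and (\ref{bd})
follows from (\ref{loc}). During the $j$-th extension, the drift stays within
$2^{-j}\eps$, for the norm $|\cdot|$, of its value at the start of that
extension. We obtain an infinite chain with $\sum_{n}\tau_{n}=+\infty$,
$\gamma_{n}\rightarrow0$ and $\lambda_{n}\rightarrow\lambda$, where
$|\lambda|\leq\eps$.

Lemma \ref{limit} provides $z\in E\cap B_{Z}(\bar{z},\eps)$ and
$z^{\ast}\in K_{0}+2\eps B_{Z^{\ast}}$ with $-z^{\ast}\in\N_{E}(z)$. By (T3),
$z^{\ast}\in\partial g(u)+3\eps B_{Z^{\ast}}$ for some
$u\in B_{Z}(\bar{z},\eps)$. It remains to replace $\eps$ by $\eps/3$.
\end{dem}

The extremal principle follows by the usual argument. For closed sets in
Asplund spaces it is due to \cite{MoSh}; for convex sets in Banach spaces, see
\cite{MoNa}.

\begin{cor}
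\label{ext}
Let $X$ be a Banach space, $E_{1},E_{2}\in\mathcal{C}(X)$ and
$\bar{x}\in E_{1}\cap E_{2}$. Assume that, for some $r>0$, there are vectors $a$
of arbitrarily small norm with
$(E_{1}-a)\cap E_{2}\cap B_{X}(\bar{x},r)=\emptyset$. Then for every $\eps>0$
there are $x_{i}\in E_{i}\cap B_{X}(\bar{x},\eps)$ and
$x_{i}^{\ast}\in\N_{E_{i}}(x_{i})$, $i=1,2$, such that
\[
\Vert x_{1}^{\ast}\Vert=1,\qquad\Vert x_{1}^{\ast}+x_{2}^{\ast}\Vert\leq\eps.
\]
\end{cor}

\begin{dem}
Take $0<\eta\leq\min\{r,\eps/4,1/4\}$, and a vector $a$ as in the statement with
$\Vert a\Vert\leq\eta^{2}$. Ekeland's principle gives
$\bar{z}\in E_{1}\times E_{2}$, within $\eta$ of $(\bar{x},\bar{x})$, that
minimizes
\[
g(x_{1},x_{2}):=\Vert x_{1}-x_{2}-a\Vert+\eta\Vert(x_{1},x_{2})-\bar{z}\Vert
\]
on $E_{1}\times E_{2}$. The first term does not vanish near $\bar{z}$. So every
subgradient of $g$ near $\bar{z}$ lies within $\eta$ of a pair
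$(x^{\ast},-x^{\ast})$ with $\Vert x^{\ast}\Vert=1$. Theorem \ref{main} and
Lemma \ref{ex}$(i)$ give points $x_{i}\in E_{i}\cap B_{X}(\bar{x},2\eta)$ and
normals $v_{i}^{\ast}\in\N_{E_{i}}(x_{i})$ with
$\Vert v_{1}^{\ast}+x^{\ast}\Vert+\Vert v_{2}^{\ast}-x^{\ast}\Vert\leq2\eta$
for such an $x^{\ast}$. We divide both normals by
$\Vert v_{1}^{\ast}\Vert\geq1/2$.
\end{dem}

\begin{rem}
\label{nec}
Some restriction on $\pi$ is necessary. Every set is convex modulo the
identity, whereas in each non-Asplund space the extremal principle fails for
some pair of closed sets \cite{MoSh}.
\end{rem}

Reflexivity served to keep the drift small in norm. If we only ask for the
existence of subgradients, it is enough that the drift converges. This leads to
an exact condition on $Y$.

\begin{theo}
\label{asp}
For a Banach space $Y$, the following statements are equivalent:

$(i)$ $Y$ is an Asplund space.

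$(ii)$ For every Banach space $X$ and every proper lsc function
$G:Y\times X\rightarrow\R_{\infty}$ satisfying (\ref{pc}), the set of points
where $\partial G\neq\emptyset$ is dense in $\dom G$.
\end{theo}

\begin{dem}
If $Y$ is not Asplund, let $|\cdot|$ be a norm as in (T5). The concave function
$G(y,x):=-|y|$ satisfies (\ref{pc}) and has no Fréchet subgradient, since such
a subgradient would be a Fréchet derivative. Thus $(ii)$ implies $(i)$.

Assume $(i)$, and suppose first that $Y$ is separable. By (T4), we may take its
norm to be Fréchet smooth. Let $Z:=Y\times X\times\R$. By Lemma
\ref{ex}$(iii)$, applied with the projection of $Y\times X$ onto $Y$, the set
$E:=\epi G$ is convex modulo $\pi(y,x,s):=ky$.

Fix $\bar{\xi}\in\dom G$ and $0<\eps<1$. The function $G$ is bounded below on a
ball around $\bar{\xi}$. Ekeland's principle on this ball, with a large
constant $c$, gives a point $\xi_{0}$ within $\eps$ of $\bar{\xi}$ that is a
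local minimizer of $G+c\Vert\cdot-\xi_{0}\Vert$. Hence
\[
z_{0}:=(\xi_{0},G(\xi_{0})),\qquad K_{0}:=cB_{(Y\times X)^{\ast}}\times\{1\}
\]
form a state together with some $r_{0}\leq\eps$.

All chains starting from this state have uniformly bounded drifts. Indeed, for
a unit vector $e\in Y$ and $t>0$, condition (\ref{pc}) gives
$z_{n}+t(e,\theta,k)\in E$. So, by (\ref{loc}),
\[
0\leq\sigma_{K_{n}}(e,\theta,k)\leq(c+2)k+k\langle\lambda_{n},e\rangle,
\]
and $\Vert\lambda_{n}\Vert\leq c+2$. By (\ref{loc}) again, condition (\ref{bd})
always holds, with $L=(1+k)(c+2)$.

We construct finite chains $\mathcal{S}_{1},\mathcal{S}_{2},\dots$, each
extending the previous one, and weak* open sets
$U_{1}\supset U_{2}\supset\cdots$ in $Y^{\ast}$, such that the last drift of
$\mathcal{S}_{j}$ lies in $U_{j}$. Let $\mathcal{S}_{1}$ consist of the initial
state, and let $U_{1}:=Y^{\ast}$. Given $\mathcal{S}_{j}$ and $U_{j}$, call a
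finite extension of $\mathcal{S}_{j}$ \emph{$j$-admissible} if its new steps
have $\gamma_{n}\leq1/j$ and its new drifts lie in $U_{j}$. This includes
$\mathcal{S}_{j}$ itself. The set $R_{j}\subset U_{j}$ of the last drifts of
these extensions is nonempty and bounded. By (T5), there is a weak* open set
$U_{j+1}\subset U_{j}$ such that
\[
R_{j}\cap U_{j+1}\neq\emptyset,\qquad\diam(R_{j}\cap U_{j+1})\leq1/j.
\]
Take a $j$-admissible extension whose last drift $\lambda$ lies in $U_{j+1}$.
Choose $v_{1},\dots,v_{m}\in Y$ such that
$\Psi(\mu):=\sum_{i}\langle\mu,v_{i}\rangle^{2}$ satisfies
$\lambda+[\Psi\leq2]\subset U_{j+1}$. We define $\mathcal{S}_{j+1}$ by applying
Lemma \ref{stage} to this extension, with this $\Psi$ and $\gamma=1/j$.

The resulting infinite chain has $\sum_{n}\tau_{n}=+\infty$ and
$\gamma_{n}\rightarrow0$. Each of its finite initial segments containing
$\mathcal{S}_{j+1}$ is $j$-admissible, and its last drift lies in
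$R_{j}\cap U_{j+1}$. Therefore $(\lambda_{n})$ is a Cauchy sequence. Lemma
\ref{limit} gives a point $(\xi,s)\in E\cap B_{Z}(z_{0},\eps)$ and a normal to
$E$ at this point. Its last coordinate is at most $-(1-\eps)$, because the
elements of $\pi^{\ast}(Y^{\ast})$ have last coordinate $0$. By (\ref{epi}),
$\partial G(\xi)\neq\emptyset$, and $\Vert\xi-\bar{\xi}\Vert\leq2\eps$.

For general $Y$ we use separable reduction. A family of closed separable
subspaces is called rich if every separable subspace is contained in one of its
members, and if it contains the closure of the union of each increasing
sequence of its members. The intersection of two rich families is rich
\cite{BM}. By \cite{FI}, there is a rich family in $Y\times X$ whose members $V$
have the following property: if $\xi\in V$ and
$\partial(G|_{V})(\xi)\neq\emptyset$, then $\partial G(\xi)\neq\emptyset$. The
products $Y_{0}\times X_{0}$ of closed separable subspaces also form a rich
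family. It suffices to apply the separable case to $G|_{V}$, where $V$ belongs
to both families and contains $\bar{\xi}$.
\end{dem}

\section{Subdifferential calculus and optimality conditions\label{sec4}}

Throughout this section, $X$ is an arbitrary Banach space. The results are
stated for the class $\mathcal{F}(X)$. By Lemma \ref{ex}$(ii)$, they hold in
particular for all proper lsc quasi-convex functions.

We begin with the fuzzy sum rule, under the uniform minimality condition that
is also used in Asplund spaces (see, e.g., \cite{BZ}): for some $r>0$,
\begin{equation}
\sum_{i=1}^{m}f_{i}(\bar{x})\leq\lim_{\eta\downarrow0}\ \inf\Big\{\sum_{i=1}^{m}
f_{i}(x_{i}):x_{i}\in B_{X}(\bar{x},r),\ \Vert x_{i}-x_{1}\Vert\leq\eta\Big\}.
\label{um}
\end{equation}
This condition holds when $\bar{x}$ is a local minimizer of $\sum_{i}f_{i}$ and
all but at most one of the $f_{i}$ are Lipschitz near $\bar{x}$.

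\begin{theo}
\label{sum}
Let $f_{1},\dots,f_{m}\in\mathcal{F}(X)$, and let
$\bar{x}\in\bigcap_{i}\dom f_{i}$ satisfy (\ref{um}). Then for every $\eps>0$
there are $x_{i}\in B_{X}(\bar{x},\eps)$, with
$|f_{i}(x_{i})-f_{i}(\bar{x})|\leq\eps$, such that
\[
\theta\in\partial f_{1}(x_{1})+\dots+\partial f_{m}(x_{m})+\eps B_{X^{\ast}}.
\]
\end{theo}

\begin{dem}
We decrease $r$ so that every $f_{i}$ is bounded below on $B_{X}(\bar{x},r)$.
On $B_{X}(\bar{x},r)^{m}$, consider
\[
h_{k}(x_{1},\dots,x_{m}):=\sum_{i}f_{i}(x_{i})+k\sum_{i}\Vert x_{i}-x_{1}\Vert.
\]
At points where $h_{k}\leq h_{k}(\bar{x},\dots,\bar{x})=\sum_{i}f_{i}(\bar{x})$
we have $\Vert x_{i}-x_{1}\Vert=O(1/k)$. So (\ref{um}) gives
$\inf h_{k}\rightarrow\sum_{i}f_{i}(\bar{x})$. Ekeland's principle with constant
$\eps/2$, started at $(\bar{x},\dots,\bar{x})$, therefore yields points
$(x_{1}^{k},\dots,x_{m}^{k})$ with $x_{i}^{k}\rightarrow\bar{x}$ and
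$\sum_{i}f_{i}(x_{i}^{k})\leq\sum_{i}f_{i}(\bar{x})$. By lower semicontinuity,
$f_{i}(x_{i}^{k})\rightarrow f_{i}(\bar{x})$ for each $i$.

Fix $k$ such that each $(x_{i}^{k},f_{i}(x_{i}^{k}))$ is within
$\min\{r,\eps\}/2$ of $(\bar{x},f_{i}(\bar{x}))$. These pairs form a local
minimizer on $\prod_{i}\epi f_{i}$ of the convex Lipschitz function
\[
g\big((x_{i},s_{i})_{i}\big):=\sum_{i}s_{i}+k\sum_{i}\Vert x_{i}-x_{1}\Vert
+\tfrac{\eps}{2}\max_{i}\Vert x_{i}-x_{i}^{k}\Vert.
\]
The subgradients of $g$ are uniformly bounded and have the form
$(u_{i}^{\ast},1)_{i}$. Translating all the $x_{i}$ by the same vector shows
that $\Vert\sum_{i}u_{i}^{\ast}\Vert\leq\eps/2$.

We apply Theorem \ref{main} with a tolerance $\nu\in\,]0,1[$. It gives such a
subgradient, points $(x_{i},s_{i})$ within $\nu$ of
$(x_{i}^{k},f_{i}(x_{i}^{k}))$, and normals
$(v_{i}^{\ast},-a_{i})\in\N_{\epi f_{i}}(x_{i},s_{i})$ such that
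\[
\Vert v_{i}^{\ast}+u_{i}^{\ast}\Vert\leq\nu,\qquad|a_{i}-1|\leq\nu.
\]
By (\ref{epi}), $s_{i}=f_{i}(x_{i})$ and
$v_{i}^{\ast}/a_{i}\in\partial f_{i}(x_{i})$. For small $\nu$, the points
$x_{i}$ have the required properties and
$\Vert\sum_{i}v_{i}^{\ast}/a_{i}\Vert\leq\eps$.
\end{dem}

As a consequence, the Brøndsted--Rockafellar theorem extends to lsc
quasi-convex functions, in a local form.

\begin{cor}
\label{br}
Let $f\in\mathcal{F}(X)$, $x\in\dom f$, $x^{\ast}\in X^{\ast}$, $\eps\geq0$ and
$r>0$ be such that
\[
\langle x^{\ast},y-x\rangle\leq f(y)-f(x)+\eps\quad\text{for all }y\in
B_{X}(x,r).
\]
Then, for every $\beta>\eps/r$, there are $y\in B_{X}(x,r)$ and
$y^{\ast}\in\partial f(y)$ with $\Vert y^{\ast}-x^{\ast}\Vert\leq\beta$. In
particular, if $f$ is bounded below, it has Fréchet subgradients of arbitrarily
small norm.
\end{cor}

\begin{dem}
Take $\eps/r<\beta'<\beta$. Ekeland's principle for $f-x^{\ast}$ on
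$B_{X}(x,r)$ gives a point $y_{0}$, with $\Vert y_{0}-x\Vert\leq\eps/\beta'<r$,
that is a local minimizer of $f+f_{2}$, where
$f_{2}:=\beta'\Vert\cdot-y_{0}\Vert-x^{\ast}$. All subgradients of $f_{2}$ lie
in $-x^{\ast}+\beta'B_{X^{\ast}}$. We conclude by Theorem \ref{sum}, with a
small tolerance.
\end{dem}

\begin{rem}
The subgradients given by these results may exist only at exceptional points.
For $x\in L^{1}(0,1)$, let $f(x)$ be the unique $t\in[0,1[$ such that
$\int_{t}^{1}|x|=t$. Then $f$ is $1$-Lipschitz. It is quasi-convex, because
$[f\leq t]=\{x:\int_{t}^{1}|x|\leq t\}$ for $t\in[0,1]$. If $f(y)=s$, then
$s\geq1-s-\Vert y-\mathbf{1}\Vert$, so the constant function $\mathbf{1}$
minimizes $f+\frac12\Vert\cdot-\mathbf{1}\Vert$. By Theorem \ref{sum}, $f$ has
subgradients of norm at most $\frac12+\eps$ at points arbitrarily close to
$\mathbf{1}$.

On the other hand, let $x\neq\theta$ be essentially bounded, $t:=f(x)>0$ and
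$x^{\ast}\in\partial f(x)$. Changing $x$ on $]0,t[$ does not change $f(x)$, so
$x^{\ast}$ vanishes on functions supported there. For $0<h<t$, the function
\[
y_{h}:=x-x\mathbf{1}_{]t-h,t[}-(h/t)\,x\mathbf{1}_{]t,1[}
\]
satisfies $f(y_{h})=t-h$, $\Vert y_{h}-x\Vert=O(h)$ and
$\langle x^{\ast},y_{h}-x\rangle\geq-h\Vert x^{\ast}\Vert$. Hence
$\Vert x^{\ast}\Vert\geq1$. Near $\mathbf{1}$, subgradients of norm less than
$1$ thus occur only at unbounded functions.
\end{rem}

We turn to suprema. Let $T\neq\emptyset$ be an arbitrary index set with
$0\notin T$, let $f_{t}\in\mathcal{F}(X)$ for $t\in T\cup\{0\}$, and put
\[
f:=\sup_{t\in T}f_{t}.
\]
Given $x\in\dom f_{0}\cap\dom f$ and $\eps>0$, we consider finitely many
indices $t_{1},\dots,t_{m}\in T$, together with points and subgradients such
that
\begin{equation}
x_{0},\dots,x_{m}\in B_{X}(x,\eps),\quad|f_{0}(x_{0})-f_{0}(x)|\leq\eps,\quad
x_{0}^{\ast}\in\partial f_{0}(x_{0}),\quad
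x_{j}^{\ast}\in\partial f_{t_{j}}(x_{j}).\label{data}
\end{equation}
Let $A_{\eps}(x)$ be the set of all sums
$x_{0}^{\ast}+\sum_{j=1}^{m}\lambda_{j}x_{j}^{\ast}$ for which (\ref{data})
holds and
\[
\lambda_{j}>0,\quad\sum_{j=1}^{m}\lambda_{j}=1,\quad f_{t_{j}}(x_{j})\leq
f(x)+\eps,\quad\sum_{j=1}^{m}\lambda_{j}f_{t_{j}}(x_{j})\geq f(x)-\eps.
\]
Thus functions that are far from active enter only with small weights. For
estimates of the following kind in Asplund spaces, see \cite{MoNg,PP}.

\begin{theo}
\label{sup}
Let $f_{t}\in\mathcal{F}(X)$, $t\in T\cup\{0\}$, and $f:=\sup_{t\in T}f_{t}$.
Then, for every $x\in\dom f_{0}\cap\dom f$,
\[
\partial(f_{0}+f)(x)\subset\bigcap_{\eps>0}\cl^{w^{\ast}}A_{\eps}(x).
\]
\end{theo}

\begin{dem}
We may assume that $x=\theta$ and $f_{0}(\theta)=f(\theta)=0$. Fix
$x^{\ast}\in\partial(f_{0}+f)(\theta)$, numbers $\eps,\beta>0$, and a
finite-dimensional subspace $V\subset X$. It suffices to find
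$a^{\ast}\in A_{\eps}(\theta)$ with
$\Vert(a^{\ast}-x^{\ast})|_{V}\Vert\leq3\beta$.

Let $\psi:=\beta\Vert\cdot\Vert-x^{\ast}$. Choose $t_{1}\in T$ and
$0<r\leq\eps$ such that $r\Vert x^{\ast}\Vert\leq\eps/8$ and
\begin{equation}
f_{0}>-\eps/8,\qquad f_{t_{1}}>-\eps/8,\qquad f_{0}+f+\psi\geq0\qquad
\text{on }B_{X}(\theta,2r).\label{near}
\end{equation}
Put $Q:=V\cap B_{X}(\theta,r)$ and $\eta:=\beta r/2$.

We first pass to a finite subfamily. The open sets $[f_{0}+f_{t}+\psi>-\eta]$,
$t\in T$, cover the compact set $Q$. We select a finite subcover, indexed by
$t_{1},\dots,t_{m}$, where $t_{1}$ is the index chosen above, and write
$f_{j}:=f_{t_{j}}$. By compactness and lower semicontinuity, there are
$0<\rho\leq r$ and $c\geq0$ such that $f_{1},\dots,f_{m}\geq-c$ on
$Q+B_{X}(\theta,\rho)$. For $0<\kappa\leq1/2$, the sublinear nondecreasing
function
\[
\varphi(s_{1},\dots,s_{m}):=(1-\kappa)\max_{1\leq j\leq m}s_{j}
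+\frac{\kappa}{m}\sum_{j=1}^{m}s_{j}
\]
satisfies
\begin{equation}
\varphi(s)\geq(1-\kappa)\max_{1\leq j\leq m}s_{j}-\kappa c\quad\text{whenever }
s_{1},\dots,s_{m}\geq-c.\label{phi}
\end{equation}
We give it the value $+\infty$ when an argument is $+\infty$. As
$\kappa\downarrow0$, the lsc functions
$f_{0}+(1-\kappa)\max_{j\geq1}f_{j}-\kappa c+\psi$ increase on $Q$ to
$f_{0}+\max_{j\geq1}f_{j}+\psi>-\eta$. By compactness, we may fix $\kappa$ with
$\kappa c\leq\eps/8$ such that
\begin{equation}
f_{0}+\varphi(f_{1},\dots,f_{m})+\psi>-\eta\quad\text{on }Q.\label{onQ}
\end{equation}

Next we decouple the variables. On the closed set
\[
W:=\{(y,x_{0},\dots,x_{m})\in Q\times X^{m+1}:\Vert x_{j}-y\Vert\leq\rho
\text{ for all }j\},
\]
consider the lsc functions
\[
h_{k}:=f_{0}(x_{0})+\varphi\big(f_{1}(x_{1}),\dots,f_{m}(x_{m})\big)+\psi(y)
+k\sum_{j=0}^{m}\Vert x_{j}-y\Vert.
\]
The first three terms are bounded below on $W$, so
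$\Vert x_{j}-y\Vert=O(1/k)$ on $[h_{k}\leq0]$. Moreover, $h_{k}\geq-\eta$ on $W$
for large $k$. Otherwise, a subsequence of points with $h_{k}<-\eta$ would
converge to some $(y,y,\dots,y)$ with $y\in Q$, contradicting (\ref{onQ}). We
fix $k$ so large that $h_{k}\geq-\eta$ on $W$, and $\Vert x_{j}-y\Vert<\rho$ on
$[h_{k}\leq0]$.

Since $h_{k}(\theta)\leq0$, Ekeland's principle gives
$\bar{w}=(\bar{y},\bar{x}_{0},\dots,\bar{x}_{m})\in W$ with
$h_{k}(\bar{w})\leq0$ and $\Vert\bar{w}\Vert\leq\eta/\beta=r/2$, which minimizes
$h_{k}+\beta\Vert\cdot-\bar{w}\Vert$ on $W$. Note that $W$ is a neighborhood of
$\bar{w}$ in $V\times X^{m+1}$. Write $\bar{s}_{j}:=f_{j}(\bar{x}_{j})$ and
$\bar{\varphi}:=\varphi(\bar{s}_{1},\dots,\bar{s}_{m})$. Then
$\bar{s}_{0}+\bar{\varphi}\leq-\psi(\bar{y})\leq\eps/8$. Also, (\ref{near}) and
(\ref{phi}) give $\bar{s}_{0}>-\eps/8$ and $\bar{\varphi}>-\eps/4$. Using
(\ref{phi}) once more, we obtain
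\begin{equation}
|\bar{s}_{0}|\leq3\eps/8,\qquad|\bar{\varphi}|\leq\eps/4,\qquad
\max_{1\leq j\leq m}\bar{s}_{j}\leq3\eps/4.\label{val}
\end{equation}

The point $(\bar{y},(\bar{x}_{j},\bar{s}_{j})_{j})$ is a local minimizer on
$V\times\prod_{j=0}^{m}\epi f_{j}$ of the convex Lipschitz function
\[
g:=s_{0}+\varphi(s_{1},\dots,s_{m})+\psi(y)+k\sum_{j=0}^{m}\Vert x_{j}-y\Vert
+\beta\Vert(y,x_{0},\dots,x_{m})-\bar{w}\Vert,
\]
defined on $V\times(X\times\R)^{m+1}$. Let
$(y^{\ast},(u_{j}^{\ast},\lambda_{j})_{j})$ be a subgradient of $g$ at a point
whose real coordinates are $s_{0}',\dots,s_{m}'$. Then $\lambda_{0}=1$ and
\[
\lambda_{j}\geq\kappa/m,\qquad\sum_{j=1}^{m}\lambda_{j}=1,\qquad
\sum_{j=1}^{m}\lambda_{j}s_{j}'=\varphi(s_{1}',\dots,s_{m}').
\]
Translating $y,x_{0},\dots,x_{m}$ by the same vector of $V$, we also get
\begin{equation}
\Big\Vert y^{\ast}+\Big(x^{\ast}+\sum_{j=0}^{m}u_{j}^{\ast}\Big)\Big|_{V}
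\Big\Vert\leq2\beta.\label{tr}
\end{equation}

Finally, we apply Theorem \ref{main} with a tolerance $0<\nu<\kappa/m$. It
gives such a subgradient, with $|s_{j}'-\bar{s}_{j}|\leq\nu$ and
$\Vert y^{\ast}\Vert\leq\nu$, and normals $(v_{j}^{\ast},-a_{j})$ to
$\epi f_{j}$ at points $(x_{j},s_{j})$ within $\nu$ of
$(\bar{x}_{j},\bar{s}_{j})$, such that
\[
\Vert v_{j}^{\ast}+u_{j}^{\ast}\Vert\leq\nu,\qquad|a_{j}-\lambda_{j}|\leq\nu.
\]
By (\ref{epi}), $s_{j}=f_{j}(x_{j})$ and
$x_{j}^{\ast}:=v_{j}^{\ast}/a_{j}\in\partial f_{j}(x_{j})$. Put
$a^{\ast}:=\sum_{j=0}^{m}\lambda_{j}x_{j}^{\ast}$. Since
$\sum_{j\geq1}\lambda_{j}s_{j}\geq\bar{\varphi}-3\nu$, it follows from
(\ref{val}) that $a^{\ast}\in A_{\eps}(\theta)$ for small $\nu$. The
$u_{j}^{\ast}$ are bounded independently of $\nu$ and
$\lambda_{j}\geq\kappa/m$, so
$\Vert\lambda_{j}x_{j}^{\ast}+u_{j}^{\ast}\Vert\rightarrow0$ as
$\nu\downarrow0$. Hence (\ref{tr}) gives
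$\Vert(a^{\ast}-x^{\ast})|_{V}\Vert\leq3\beta$ for small $\nu$.
\end{dem}

We end with the infinite program
\[
(\mathtt{P})\qquad\inf_{f_{t}(x)\leq0,\ t\in T}f_{0}(x).
\]
For a feasible point $x\in\dom f_{0}$ and $\eps>0$, let $M_{\eps}(x)$ be the set
of all sums $x_{0}^{\ast}+\sum_{j=1}^{m}\mu_{j}x_{j}^{\ast}$, with $m\geq0$, for
which (\ref{data}) holds and
\[
\mu_{j}>0,\qquad f_{t_{j}}(x_{j})\leq\eps,\qquad
\sum_{j=1}^{m}\mu_{j}|f_{t_{j}}(x_{j})|\leq\eps.
\]
The last inequality is an approximate complementarity condition. The following
fuzzy Karush--Kuhn--Tucker rule needs neither continuity of the data nor a
constraint qualification.

\begin{theo}
\label{kkt}
Let $f_{t}\in\mathcal{F}(X)$, $t\in T\cup\{0\}$, and let $x\in\dom f_{0}$ be
feasible for $(\mathtt{P})$. Then
\[
\partial\big(f_{0}+\I_{[f\leq0]}\big)(x)\subset\bigcap_{\eps>0}
\cl^{w^{\ast}}M_{\eps}(x).
\]
In particular, if $x$ is a local solution of $(\mathtt{P})$, then
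$\theta\in\cl^{w^{\ast}}M_{\eps}(x)$ for every $\eps>0$.
\end{theo}

\begin{dem}
As in \cite{CCH}, we represent the indicator function by rescaling the
constraints: $\I_{[f\leq0]}$ is the supremum of the zero function and the
functions $sf_{t}$, with $s\geq1$ and $t\in T$. We apply Theorem \ref{sup} to
this family. It suffices to check that the corresponding set $A_{\eps/3}(x)$ is
contained in $M_{\eps}(x)$.

In an element of $A_{\eps/3}(x)$, we discard the terms that come from the zero
function. For a term that comes from $s_{j}f_{t_{j}}$ we put
$\mu_{j}:=\lambda_{j}s_{j}$ and $c_{j}:=s_{j}f_{t_{j}}(x_{j})$. Then
$c_{j}\leq\eps/3$ and $\sum_{j}\lambda_{j}c_{j}\geq-\eps/3$. Since $s_{j}\geq1$,
we get $f_{t_{j}}(x_{j})\leq\eps$. Moreover,
\[
\sum_{j}\mu_{j}|f_{t_{j}}(x_{j})|=2\sum_{j}\lambda_{j}c_{j}^{+}
-\sum_{j}\lambda_{j}c_{j}\leq\eps,
\]
and the inclusion follows.
\end{dem}

\begin{rem}
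For $f_{0}=0$ and lsc quasi-convex constraints with values in $\R_{\infty}$,
Theorem \ref{kkt} contains the estimate of \cite[Theorem 13]{CCH}, without the
Asplund assumption. In the optimality condition \cite[Theorem 14]{CCH}, the
objective is convex and satisfies a continuity or interiority condition. Here
it may be any proper lsc quasi-convex function, at the price of taking its
subgradients at nearby points and inside the weak* closure.
\end{rem}

\section{Conclusion\label{sec5}}

The extremal principle and the fuzzy sum rule with Fréchet normals and
subgradients hold in every Banach space for closed sets and epigraphs that are
convex modulo a weakly compact operator. Proper lsc quasi-convex functions fall
under the rank-one case. For them, the Brøndsted--Rockafellar theorem, the
fuzzy rules for sums and suprema, and fuzzy optimality conditions for infinite
programs require no geometric assumption on the Banach space.

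For functions satisfying (\ref{pc}), the Asplund property of the parameter
space is necessary and sufficient for dense subdifferentiability. We do not
know whether the norm estimate of Theorem \ref{main} remains true for sets that
are convex modulo an operator into a nonreflexive Asplund space, such as
$c_{0}$.

\begin{thebibliography}{99}

\bibitem{BP}\textsc{Bishop, E., Phelps, R. R.,} The support functionals of a
convex set. Proc. Sympos. Pure Math. 7, Amer. Math. Soc. (1963) 27--35.

\bibitem{BM}\textsc{Borwein, J. M., Moors, W. B.,} Separable determination of
integrability and minimality of the Clarke subdifferential mapping. Proc. Amer.
Math. Soc. 128 (2000) 215--221.

\bibitem{BZ}\textsc{Borwein, J. M., Zhu, Q. J.,} \emph{Techniques of
Variational Analysis}. Springer (2005).

\bibitem{BR}\textsc{Brøndsted, A., Rockafellar, R. T.,} On the
subdifferentiability of convex functions. Proc. Amer. Math. Soc. 16 (1965)
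605--611.

\bibitem{CCH}\textsc{Caro, S., Correa, R., Hantoute, A.,} Normal cones to
sublevel sets of convex and quasi-convex supremum functions. arXiv:2602.10342
(2026).

\bibitem{CL}\textsc{Clarke, F. H., Ledyaev, Yu. S.,} Mean value inequalities in
Hilbert space. Trans. Amer. Math. Soc. 344 (1994) 307--324.

\bibitem{DHM}\textsc{Daniilidis, A., Hadjisavvas, N., Martínez-Legaz, J. E.,}
An appropriate subdifferential for quasiconvex functions. SIAM J. Optim. 12
(2001) 407--420.

\bibitem{DFJP}\textsc{Davis, W. J., Figiel, T., Johnson, W. B.,
Pe{\l}czy\'nski, A.,} Factoring weakly compact operators. J. Funct. Anal. 17
(1974) 311--327.

\bibitem{DGZ}\textsc{Deville, R., Godefroy, G., Zizler, V.,} \emph{Smoothness
and Renormings in Banach Spaces}. Longman (1993).

\bibitem{DM}\textsc{Deville, R., Matheron, É.,} Infinite games, Banach space
geometry and the eikonal equation. Proc. London Math. Soc. 95 (2007) 49--68.

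\bibitem{Fa}\textsc{Fabian, M.,} Subdifferentiability and trustworthiness in
the light of a new variational principle of Borwein and Preiss. Acta Univ.
Carolin. Math. Phys. 30 (1989) 51--56.

\bibitem{FI}\textsc{Fabian, M., Ioffe, A.,} Separable reductions and rich
families in the theory of Fréchet subdifferentials. J. Convex Anal. 23 (2016)
631--648.

\bibitem{Io}\textsc{Ioffe, A. D.,} \emph{Variational Analysis of Regular
Mappings}. Springer (2017).

\bibitem{MZ}\textsc{Malý, J., Zelený, M.,} A note on Buczolich's solution of
the Weil gradient problem: a construction based on an infinite game. Acta Math.
Hungar. 113 (2006) 145--158.

\bibitem{MoNa}\textsc{Mordukhovich, B. S., Nam, N. M.,} Extremality of convex
sets with some applications. Optim. Lett. 11 (2017) 1201--1215.

\bibitem{MoNg}\textsc{Mordukhovich, B. S., Nghia, T. T. A.,} Subdifferentials
of nonconvex supremum functions and their applications to semi-infinite and
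infinite programs with Lipschitzian data. SIAM J. Optim. 23 (2013) 406--431.

\bibitem{MoSh}\textsc{Mordukhovich, B. S., Shao, Y.,} Extremal
characterizations of Asplund spaces. Proc. Amer. Math. Soc. 124 (1996)
197--205.

\bibitem{PP}\textsc{Pérez-Aros, P.,} Subdifferential formulae for the supremum
of an arbitrary family of functions. SIAM J. Optim. 29 (2019) 1714--1743.

\bibitem{Ph}\textsc{Phelps, R. R.,} \emph{Convex Functions, Monotone Operators
and Differentiability}, 2nd ed. Lecture Notes in Math. 1364, Springer (1993).

\bibitem{Pr}\textsc{Preiss, D.,} Differentiability of Lipschitz functions on
Banach spaces. J. Funct. Anal. 91 (1990) 312--345.

\bibitem{Ra}\textsc{Rabier, P. J.,} Differentiability of quasiconvex functions
on separable Banach spaces. Israel J. Math. 207 (2015) 11--51.

\bibitem{Si}\textsc{Sion, M.,} On general minimax theorems. Pacific J. Math. 8
(1958) 171--176.

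\end{thebibliography}
\end{document}
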